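\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\mathsf{KL}}
\newcommand{\dkl}[2]{\kl(#1\,\|\,#2)}
\newcommand{\comp}{\mathsf{COMP}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\Diff}{\mathrm{Diff}}

\title{Conditional PAC-Bayes, Compression Priors and Proper Learning:\\ Fast rates that compression cannot certify}
\author{Claude}
\date{Autonomous unpublished manuscript}

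\begin{document}
\maketitle

\begin{abstract}
\citet{GSZ21} control the complexity term of their conditional PAC-Bayes bound in two ways: by $d\log(2n)$ for an empirical risk minimizer (ERM) over a class of VC dimension $d$, and by $k\log(2n)$ plus a $\kl$ term for a prior built from $k$ training examples. We ask whether the first bound is a case of the second, up to factors polynomial in $d$ and $\log n$. It is not. For every $d$ between $C\log n$ and $n$ we construct a class on which, with realizable data, every ERM has compression complexity $\Omega(\sqrt{dn}/\log n)$. Up to a logarithm, compression then certifies no more than the slow rate $\sqrt{d/n}$, while the conditional prior certifies $(d\log n)/n$. No proper learner gets below order $(d/(n\log n))^{2/3}$ by compression. In classical terms, a proper compression scheme may have to retain $n^{1/2-o(1)}$ of its $n$ examples at VC dimension $O(\log n)$, whatever finite side information it uses. The recent construction of \citet{HS26} forces only $\Theta(\log n)$. Together with the upper bound of \citet{Che26}, this shows that the optimal number of retained examples is $\min\{2^d,n\}^{\Theta(1)}$.
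\end{abstract}

\section{Extended Introduction}\label{sec:intro}
We begin with the two applications of the conditional PAC-Bayes bound of \citet{GSZ21}, henceforth GSZ. We then explain why one might expect the second to contain the first, state our negative answer, and compare it with earlier work. Section~\ref{sec:preliminaries} introduces the combinatorial object behind the proof. Section~\ref{sec:main} contains the main lemma, the main theorem and its consequences. The lemma is proved in Appendix~\ref{app:proofs}.

\paragraph{Setting}
Let $\cF$ be a class of functions $\cX\to\{0,1\}$, and let $Z=(Z_1,\dots,Z_n)$ be drawn i.i.d.\ from a distribution $\cD$ on $\cX\times\{0,1\}$. The risk $\ell(f;\cD)$ is the probability that $f$ misclassifies an example drawn from $\cD$. All our distributions are \emph{realizable}: some $f\in\cF$ has risk zero. A learning algorithm $A$ maps a sample $z$ to a posterior $A|z$ in $\Delta(\cF)$, the set of distributions on $\cF$. Thus, as in GSZ, algorithms are \emph{proper}. We write $L(A|z;\cD)$ for the posterior mean of the risk. An ERM is an algorithm whose posterior is supported on minimizers of the training error.

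\paragraph{Two Ways to Bound the Conditional KL}
A conditional, or \emph{almost exchangeable}, prior $\pi|\langle Z,Z'\rangle$ may depend on the unordered pairs $\{Z_i,Z_i'\}$, where $Z'$ is an independent ghost sample. Realizable problems satisfy the Bernstein condition with exponent one. For an ERM, Corollary~2 of GSZ therefore gives
\begin{equation}\label{eq:fast}
\E\,L(A|Z;\cD)=O\left(\frac{\E\,\dkl{A|Z}{\pi|\langle Z,Z'\rangle}}{n}\right).
\end{equation}
GSZ offer two ways to bound the numerator. The first is by counting (their Theorem~2). If $\cF$ has VC dimension $d$ and $A$ is the ERM that breaks ties by a fixed well-ordering of $\cF$, then a suitable prior satisfies
\begin{equation}\label{eq:vc}
\dkl{A|z}{\pi|\langle z,z'\rangle}\le d\log(2n).
\end{equation}
The second is by compression (their Theorem~3). A \emph{compression scheme prior} $W$ of size $k$ selects $k$ training examples and applies a fixed map that turns them into a distribution on $\cF$. For each such $W$, a suitable prior satisfies
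\begin{equation}\label{eq:compression}
\dkl{A|z}{\pi|\langle z,z'\rangle}\le \dkl{A|z}{W|z}+k\log(2n).
\end{equation}
We allow the size to be tuned after seeing the data, free of charge. Given a family of compression scheme priors $W^0,\dots,W^n$ of sizes $0,\dots,n$, define the \emph{compression complexity}
\begin{equation}\label{eq:comp}
\comp(A;z)=\min_{0\le k\le n}\left\{\dkl{A|z}{W^k|z}+k\log(2n)\right\}.
\end{equation}

\paragraph{Is Counting a Form of Compression?}
The bounds \eqref{eq:vc} and \eqref{eq:compression} have the same shape. Does every class of VC dimension $d$ admit an ERM, and a family of priors, with $\comp(A;z)\le\mathrm{poly}(d,\log n)$? If so, fast rates for general VC classes could be had without a ghost sample.

The available evidence is compatible with a positive answer. If the output may leave $\cF$, boosting compresses every realizable sample to $O(d\log n)$ examples \citep{Freund95}. \citet{Che26} recently showed that the least consistent hypothesis in a well-ordering, which is exactly the output of the ERM in \eqref{eq:vc}, can be recovered from $2^{O(d)}$ examples and bits. So the answer is yes for each fixed $d$. \citet{HS26} showed that the exponential is necessary for bounds that do not depend on $n$. But to force $k$ retained examples they use samples of about $4^k$ points, so their lower bound is only logarithmic in $n$.

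\paragraph{The Answer}
Let $C\log n\le d\le n$, where $C$ is an absolute constant. We construct a class of VC dimension at most $d$ such that every family of compression scheme priors fails on some realizable distribution. With probability at least $9/10$, \emph{every} ERM has
\begin{equation}\label{eq:ermpre}
\frac{\comp(A;Z)}{n}=\Omega\left(\frac{1}{\log n}\sqrt{\frac dn}\right)
\end{equation}
(Corollary~\ref{cor:erm}). For $d=\Theta(\log n)$, the complexity in \eqref{eq:vc} is $O(\log^2 n)$, whereas that in \eqref{eq:compression} is at least $n^{1/2-o(1)}$.

One might try to escape by accepting some error in return for a shorter description. This does not restore the fast rate. On another class from the same construction, every proper algorithm has
\begin{equation}\label{eq:properpre}
L(A|Z;\cD)+\frac{\comp(A;Z)}{n}=\Omega\left(\Big(\frac{d}{n\log n}\Big)^{2/3}\right)
\end{equation}
(Corollary~\ref{cor:proper}).

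The construction also applies to proper sample compression in the classical sense. There, $\Omega(\sqrt{dn}/\log^{3/2}n)$ of the $n$ examples may have to be retained (Corollary~\ref{cor:classical}). In particular, the exponential cost $2^{\Omega(d)}$ of properness is already paid on samples of size $2^{O(d)}$. Previously this was known for samples of doubly exponential size.

\paragraph{Which Assumptions Matter?}
Properness is needed, because of boosting. A lower bound polynomial in $n$ requires $d=\Omega(\log n)$, by Chernikov's theorem. Finally, the priors have to be fixed before $\cD$, since otherwise they could put all their mass on a hypothesis of risk zero. The prior in \eqref{eq:vc} is also fixed before $\cD$, so the two methods are compared on equal terms. We do not prove that the exponents $1/2$ and $2/3$ are optimal; see Section~\ref{sec:conclusion}.

\subsection{Related Work; Other Limits of PAC-Bayes and Compression}
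Priors that depend on a ghost sample go back to \citet{Audibert04} and \citet{Catoni07}. The conditional mutual information (CMI) versions of \eqref{eq:vc} and of the $k\log(2n)$ bound are due to \citet{SZ20}. \citet{HDMR21} study when the logarithm in these bounds can be removed, and \citet{HW26} obtain evaluated CMI of order $d$ with an improper learner. \citet{LM20} show that ordinary PAC-Bayes bounds fail for thresholds, even when the prior depends on $\cD$. A compression scheme prior of size one handles thresholds. Our result is a separation one level higher, between compression scheme priors and conditional priors.

Sample compression was introduced by \citet{LW86}; see \citet{LavM07} for its combination with PAC-Bayes. Without properness, size $2^{O(d)}$ suffices \citep{MY16}, and so does size nearly quadratic in $d$ \citep{Cai26}. For proper schemes the closest results are those of \citet{Che26} and \citet{HS26} described above.

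\paragraph{What Is Borrowed and What Is New}
Our construction builds on that of \citet{HS26}. They proceed in rounds. Each round appends a random word to the target hypothesis and hides a few of its letters from the existing examples. It then adds, for each existing example, three new ones that act as shares of it, and this quadruples the sample. From their work we take the three-share construction (Proposition~\ref{prop:path}), the words with hidden letters, the notions of name and candidate, and the two-case count of patterns.

We add two things. First, \emph{any} instance of the construction can itself serve as the sharing scheme, once it is composed with a random colouring. The colouring argument is that of the leftover hash lemma \citep{ILL89}. This gives sharing schemes that stay hidden when many shares are read. Second, with such a scheme a single new example can carry shares of many old ones, provided that the shares are spread along a sparse hypergraph. Overlapping random committees were used in a similar spirit by \citet{Bracha87}. The sample then grows additively from round to round, and forcing $k$ retained examples takes $O(k^2\log^2k)$ points in place of about $4^k$. All proofs are given in full, including the borrowed parts.

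\section{Preliminaries}\label{sec:preliminaries}
\paragraph{Additional Notation}
Logarithms are natural unless a base is shown, and $[s]=\{1,\dots,s\}$. We put $\Phi_d(m)=\sum_{i\le d}\binom mi$. By the Sauer--Shelah lemma \citep{Sauer72,Shelah72}, a class of VC dimension at most $d$ realizes at most $\Phi_d(m)$ patterns on $m$ points, and $\Phi_d(m)\le(\mathrm{e}m/d)^d$ for $m\ge d\ge1$. Appendix~\ref{app:glossary} lists the recurring symbols.

\subsection{Sieves}
Think of an example as the set of hypotheses that misclassify it. We will build samples in which every hypothesis other than the target misclassifies exactly one example.

\begin{definition}[Sieve]
A \emph{sieve} $\cH$ with $s\ge0$ \emph{slots} is a finite set $H$ together with a random tuple $(h^*,B_1,\dots,B_s)$ such that the \emph{cells} $\{h^*\},B_1,\dots,B_s$ partition $H$. The sets $B_t$ may be empty. We call $h^*$ the \emph{target}. A \emph{list} is a value of $(B_1,\dots,B_s)$ that has positive probability.
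\end{definition}

A list determines its target. We measure how much a part of it reveals by the guessing probability
\[
\gamma_\cH(J)=\max_\varphi\ \Prob\big[\varphi((B_t)_{t\in J})=h^*\big],\qquad J\subseteq[s].
\]
Allowing $\varphi$ to use independent randomness does not change the maximum.

A \emph{region} is a union of cells of a single list, where the target of that list counts as a cell. The complement of a region is thus a region. The \emph{pattern} of $h\in H$ on regions $C_1,\dots,C_m$, which may come from different lists, is the set $\{i:h\in C_i\}$. Let $N_\cH(m)$ be the largest number of distinct patterns on $m$ regions. The \emph{dimension} of $\cH$ is the largest $m$ with $N_\cH(m)=2^m$. This is the VC dimension of $H$ viewed as a class of functions on regions, so dimension at most $d$ implies $N_\cH(m)\le\Phi_d(m)$.

\begin{definition}[Attainable Triple]
A triple $(k,s,d)$ is \emph{attainable} if, for every $\varepsilon>0$, there is a sieve $\cH$ with $s$ slots and dimension at most $d$ such that $\gamma_\cH(J)\le\varepsilon$ whenever $|J|\le k$.
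\end{definition}

The set $H$ may grow as $\varepsilon$ decreases, but $s$ and $d$ may not. Adding empty cells shows that a triple stays attainable when $s$ is increased.

\subsection{A First Sieve and a Colouring}
The next two propositions are proved in Appendix~\ref{app:proofs}. The first recasts the three-share construction of \citet{HS26}.

\begin{proposition}\label{prop:path}
The triple $(1,3,14)$ is attainable.
\end{proposition}

The second turns a target that is hard to guess into a secret about which a few cells say almost nothing.

\begin{proposition}\label{prop:colour}
Fix integers $r,g\ge1$, a finite nonempty set $\cB$ and $\theta>0$. There is $\eta>0$ with the following property. Let $\cE$ be a sieve $(e^*,P_1,\dots,P_g)$ on a set $E$, with $\gamma_\cE(I)\le\eta$ whenever $|I|\le r$. Then there is a colouring $c:E\to\cB$ such that, for all $B\in\cB$ and $|I|\le r$, the event $c(e^*)=B$ has positive probability, and conditioning on it changes the law of $(P_i)_{i\in I}$ by at most $\theta$ in total variation.
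\end{proposition}

\section{Main Development}\label{sec:main}
One round of our construction adds $M$ \emph{fresh} slots to $s$ \emph{old} ones. Each old slot $t$ is assigned a \emph{team} of $g$ fresh slots, given by an injection $\tau_t:[g]\to[M]$. Different teams may overlap. Given a threshold $r$, a set $U\subseteq[M]$ of fresh slots \emph{opens} the old slots in
\[
\Open(U)=\{t\in[s]:|\tau_t^{-1}(U)|>r\}.
\]
We write $J\sqcup U$ for the set made up of the old slots in $J$ and the fresh slots in $U$.

\begin{lemma}[Main technical lemma]\label{lem:round}
Suppose that $(r,g,d_0)$ is attainable, with $r,g,d_0\ge1$. Let $\cH$ be a sieve with $s\ge0$ slots, let $M\ge1$, and fix teams $\tau_1,\dots,\tau_s$. For every $\delta>0$ there is a sieve $\cH'$ with $s$ old and $M$ fresh slots such that:
\begin{enumerate}
\item[(a)] for all $J\subseteq[s]$ and $U\subseteq[M]$,
\[
\gamma_{\cH'}(J\sqcup\emptyset)\le\delta
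\qquad\text{and}\qquad
\gamma_{\cH'}(J\sqcup U)\le\gamma_\cH(J\cup\Open(U))+\delta;
\]
\item[(b)] for all $m\ge1$,
\[
\frac{N_{\cH'}(m)}{2^m}\le\frac{N_\cH(m)}{2^m}+s\,m^2(m+1)\,\Phi_{d_0}(m)\,2^{-m/24}+\exp(-m/72).
\]
\end{enumerate}
\end{lemma}

By part (a), one must read a fresh slot to guess the new target, and fresh slots help with the old target only through the old slots that they open. If every small nonempty set $U$ opens fewer than $|U|$ slots, each round therefore raises the number of slots that must be read by one. By part (b), each round adds only an exponentially small fraction of all patterns. The lemma takes an attainable triple as input and, when iterated, produces another one. We will use this three times in succession.

\begin{theorem}\label{th:main}
There are absolute constants $c_1>0$ and $C_1\ge12$ such that the following holds for all integers $b\ge1$ and $s\ge3$. There are a countable class $\cF$ on a countable domain, of VC dimension at most $C_1b\log s$, and a family $\cP$ of realizable distributions, each uniform on $bs$ examples, with the two properties below. Put
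\[
K=\frac{c_1\,b\sqrt s}{\log s},\qquad \cG_\cD=\left\{f\in\cF:\ell(f;\cD)<\frac1{2s}\right\}.
\]
\begin{enumerate}
\item[(a)] Let $R$ be any map from finite sequences of examples to $\Delta(\cF)$, and let $\varepsilon>0$. There is $\cD\in\cP$ such that $(R|\sigma)(\cG_\cD)\le\varepsilon$ for every sequence $\sigma$ of at most $K$ examples from the support of $\cD$.
\item[(b)] Let $\cD\in\cP$ and $n\ge bs\log(20s)$. With probability at least $9/10$ over $Z\sim\cD^n$, every $f\in\cF$ that is consistent with $Z$ lies in $\cG_\cD$.
\end{enumerate}
\end{theorem}

Part (a) holds for all sequences $\sigma$ at once, so the rule that selects the examples is irrelevant. To apply it to a family $W^0,\dots,W^n$, let $R$ act on sequences of length $k$ as the fixed map of $W^k$. By data processing, every posterior with $(A|z)(\cG_\cD)\ge1/2$ has
\[
\dkl{A|z}{W^k|z}\ge\tfrac12\log(1/\varepsilon)-\log2\qquad\text{for all }k\le K.
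\]
Taking $\varepsilon$ small enough, we obtain $\cD\in\cP$ such that, for all algorithms $A$ and all samples $z$ from the support of $\cD$,
\begin{equation}\label{eq:dichotomy}
(A|z)(\cG_\cD)\ge\tfrac12\quad\Longrightarrow\quad\comp(A;z)\ge K\log(2n).
\end{equation}

In the corollaries, $c>0$ is an absolute constant.

\begin{corollary}\label{cor:erm}
Let $n\ge3$ and $C_1\log n\le d\le n$. There is a countable class of VC dimension at most $d$ with the following property. For every family of compression scheme priors there is a realizable $\cD$ such that, with probability at least $9/10$ over $Z\sim\cD^n$, every ERM $A$ satisfies
\[
\comp(A;Z)\ge\frac{c\sqrt{dn}}{\log n}.
\]
\end{corollary}

\begin{corollary}\label{cor:proper}
Let $n\ge3$ and $C_1\log n\le d\le n$. There is a countable class of VC dimension at most $d$ with the following property. For every family of compression scheme priors there is a realizable $\cD$ such that, with probability one over $Z\sim\cD^n$, every proper algorithm $A$ satisfies
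\[
L(A|Z;\cD)+\frac{\comp(A;Z)}{n}\ge c\left(\frac{d}{n\log n}\right)^{2/3}.
\]
\end{corollary}

\begin{proof}[Proof of Corollaries~\ref{cor:erm} and~\ref{cor:proper}]
Put $b=\lfloor d/(C_1\log n)\rfloor$, so that
\begin{equation}\label{eq:b}
\frac{d}{2C_1\log n}\le b\le\frac{n}{12\log n}.
\end{equation}
For any $3\le s\le n$, the class of Theorem~\ref{th:main} then has VC dimension at most $d$. Choose $\cD$ as in \eqref{eq:dichotomy}.

For Corollary~\ref{cor:erm}, take $s=\lfloor n/(4b\log n)\rfloor$, which lies in $[3,n]$. Since $\log(20s)\le4\log n$, Theorem~\ref{th:main}(b) applies. With probability at least $9/10$, every ERM puts all its mass on $\cG_\cD$. In that event, \eqref{eq:dichotomy} and \eqref{eq:b} give
\[
\comp(A;Z)\ge c_1b\sqrt s\ge c_1\sqrt{\frac{bn}{8\log n}}\ge\frac{c_1}{4\sqrt{C_1}}\cdot\frac{\sqrt{dn}}{\log n}.
\]

For Corollary~\ref{cor:proper}, take $s=\lceil(n/b)^{2/3}\rceil$, which also lies in $[3,n]$. If $(A|Z)(\cG_\cD)<1/2$, then $L(A|Z;\cD)\ge1/(4s)\ge(b/n)^{2/3}/8$. Otherwise \eqref{eq:dichotomy} gives $\comp(A;Z)/n\ge c_1b\sqrt s/n\ge c_1(b/n)^{2/3}$. In both cases the claim follows from \eqref{eq:b}.
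\end{proof}

We turn to the theorem itself. The first three steps build the sieves, and the last two convert them into a learning problem.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: iterating the lemma.} Fix an attainable triple $(r,g,d_0)$ as in Lemma~\ref{lem:round} and an integer $k\ge1$. Call an assignment of teams \emph{$k$-sparse} if
\[
|\Open(U)|<|U|\qquad\text{whenever }1\le|U|\le k.
\]
Let $\cH_0$ be the sieve with one element and no slots. Apply Lemma~\ref{lem:round} $k+1$ times, with the same $\delta$ and with $k$-sparse teams each time, to obtain $\cH_1,\dots,\cH_{k+1}$. Let $S\ge k+1$ be the final number of slots. We claim that, for an absolute constant $C_0$,
\begin{equation}\label{eq:amplify}
\big(k,\ S,\ C_0(d_0+\log S)\big)\ \text{ is attainable.}
\end{equation}

We first show by induction on $i\ge1$ that every set $J\sqcup U$ of at most $i-1$ slots of $\cH_i$ has guessing probability at most $i\delta$. If $U$ is empty, as it must be for $i=1$, this is the first inequality of Lemma~\ref{lem:round}(a). Otherwise sparsity gives $|J\cup\Open(U)|\le|J|+|U|-1\le i-2$, and we combine the second inequality with the induction hypothesis. Hence any $k$ slots of $\cH_{k+1}$ have guessing probability at most $(k+1)\delta$. Here $\delta$ is arbitrary, and $S$ does not depend on it.

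Next let $m=\lceil C_0(d_0+\log S)\rceil$. If $C_0$ is large enough, then $\Phi_{d_0}(m)\le(\mathrm{e}m/d_0)^{d_0}\le2^{m/48}$ and $m^2(m+1)\le2^{m/96}$. There are at most $S$ rounds, each with at most $S$ old slots. Summing Lemma~\ref{lem:round}(b) over them gives
\[
\frac{N_{\cH_{k+1}}(m)}{2^m}\le2^{-m}+S^2\left(2^{-m/96}+\exp(-m/72)\right)<1,
\]
again for $C_0$ large enough. So the dimension is less than $m$, which proves \eqref{eq:amplify}.

\medskip\noindent
\emph{Step 2: sparse teams.} Let $Q$ be a positive integer such that
\begin{equation}\label{eq:design}
2k\,(gQ)^2\,p\le1,\qquad\text{where }p=\frac{(k/Q)^{r+1}}{(r+1)!}.
\end{equation}
We show that $k$-sparse teams exist for $M=gQ$ fresh slots and any number $s'\le kM$ of old slots.

Arrange the fresh slots in $g$ rows of length $Q$. Choose all the values $\tau_t(i)$ independently, with $\tau_t(i)$ uniform in row $i$. Fix $U$ with $|U|=j\le k$, and let $x_i$ be the fraction of row $i$ that lies in $U$. A given old slot is opened with probability at most
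\[
\sum_{I\subseteq[g],\,|I|=r+1}\ \prod_{i\in I}x_i\le\frac{(x_1+\dots+x_g)^{r+1}}{(r+1)!}\le p,
\]
independently of the other old slots. The probability that some set of $j$ fresh slots opens at least $j$ old slots is therefore at most $(Ms'p)^j\le2^{-j}$. The sum over $j\in[k]$ is less than one, so $k$-sparse teams exist.

If we add $M$ slots in each of the $k+1$ rounds, the number of old slots never exceeds $kM$. Thus \eqref{eq:design} implies \eqref{eq:amplify} with $S=(k+1)gQ$.

\medskip\noindent
\emph{Step 3: three amplifications.}
\begin{enumerate}
\item[(i)] Start from the triple $(1,3,14)$ of Proposition~\ref{prop:path} and let $k=4$. Use one fresh slot in the first round. In each later round give every old slot three fresh slots of its own. These teams are sparse, because $|\Open(U)|\le|U|/2$. After five rounds there are $4^4$ slots, so $(4,256,O(1))$ is attainable.

\item[(ii)] Use this triple, with any $k\ge1$ and $Q=11k^2$. The left side of \eqref{eq:design} equals $2\cdot256^2/(11^3\cdot120)<1$, and $(k+1)gQ\le5632k^3$. So $(k,\,5632k^3,\,O(\log(2k)))$ is attainable for every $k\ge1$.

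\item[(iii)] Now let $k$ be large. Use the triple from (ii) with $r=\lceil4\log_2k\rceil$, $g=5632r^3$ and $d_0=O(\log r)$. Put $Q=\lceil2\mathrm{e}k/(r+1)\rceil$. Since $(r+1)!\ge((r+1)/\mathrm{e})^{r+1}$, we have $p\le2^{-(r+1)}\le1/(2k^4)$. For large $k$ we also have $g^2\le k$ and $Q\le k$, so \eqref{eq:design} holds. The number of slots is $(k+1)gQ=O(k^2\log^2k)$, and the dimension is $O(\log k)$.
\end{enumerate}
We use (iii) for large $s$ and Proposition~\ref{prop:path} for the remaining $s\ge3$, adding empty cells as needed. This gives absolute constants $c_1,C_2>0$ such that, for every $s\ge3$,
\begin{equation}\label{eq:sieves}
(k,\,s,\,C_2\log s)\ \text{ is attainable for some integer }k\ge\frac{2c_1\sqrt s}{\log s}.
\end{equation}

\medskip\noindent
\emph{Step 4: the class and the distributions.} Fix $k$ as in \eqref{eq:sieves}, so that $K\le bk/2$. For each integer $j\ge1$, take a sieve on a set $H_j$ with $s$ slots, dimension at most $C_2\log s$, and guessing probability at most $1/j$ for all sets of at most $k$ slots.

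Let $\cX_j$ consist of the tuples $(j,u,t,B)$, where $u\in[b]$, $t\in[s]$, and $B$ is a possible value of the cell $B_t$ in this sieve. We call $u$ the \emph{block}. The domain $\cX$ is the union of the sets $\cX_j$. For every $j$ and every $(h_1,\dots,h_b)\in H_j^b$, the class $\cF$ contains the function
\[
f(j,u,t,B)=\mathbf 1\{h_u\in B\},\qquad f=1\text{ outside }\cX_j.
\]
A shattered set must admit the all-zero labelling, so it lies in a single $\cX_j$. On $\cX_j$ the class is a product of $b$ classes of VC dimension at most $C_2\log s$, together with the constant function $1$. Adding one function raises the VC dimension by at most one. Hence $\cF$ has VC dimension at most $bC_2\log s+1\le C_1b\log s$, where $C_1=\max\{12,C_2+1\}$.

A member $\cD$ of $\cP$ is given by an index $j$ and one list $(B^u_1,\dots,B^u_s)$ for each block $u$, with target $h_u^*$. It is uniform on the $bs$ points $(j,u,t,B^u_t)$, all labelled $0$. Functions that come from another index have risk one. The function that comes from $(h_1,\dots,h_b)\in H_j^b$ has risk
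\begin{equation}\label{eq:risk}
\frac{|\{u:h_u\ne h_u^*\}|}{bs},
\end{equation}
because each $h_u\ne h_u^*$ lies in exactly one $B^u_t$. So $\cD$ is realizable, and $\cG_\cD$ consists of the functions with $h_u=h^*_u$ in more than half of the blocks.

\medskip\noindent
\emph{Step 5: the two properties.} For (a), fix $j$ and draw the $b$ lists independently from the $j$th sieve. Fix a sequence of at most $K$ positions $(u,t)$, and let $\sigma$ be the random sequence of examples in these positions. Call a block \emph{light} if it contains at most $k$ of the positions. Since $K\le bk/2$, at least half of the blocks are light. Every member of $\cG_\cD$ therefore has $h_u=h_u^*$ in some light block.

For a light block $u$, we can guess $h^*_u$ by drawing $f$ from $R|\sigma$ and returning the $u$th entry of a fixed tuple in $H_j^b$ that defines $f$, if there is one. This guess uses at most $k$ cells of block $u$, and the other blocks serve as independent randomness. It succeeds with probability at most $1/j$. Summing over the light blocks, we get $\E[(R|\sigma)(\cG_\cD)]\le b/j$.

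The number of sequences of positions is finite and does not depend on $j$. For large $j$, the expected sum of $(R|\sigma)(\cG_\cD)$ over all of them is thus at most $\varepsilon$. Some choice of the lists makes the sum at most $\varepsilon$, which proves (a).

For (b), a given block has a point that is missing from $Z$ with probability at most $s\exp(-n/(bs))\le1/20$. By Markov's inequality, with probability at least $9/10$ fewer than half of the blocks have a missing point. A consistent function comes from the index $j$ and has $h_u=h_u^*$ in all the other blocks. By \eqref{eq:risk}, it lies in $\cG_\cD$.
\end{proof}

\subsection{Application to Proper Sample Compression}
A \emph{proper compression scheme} for samples of size at most $n$, retaining $k$ examples, consists of a finite set $T$ of tags and a reconstruction map $\rho$ with values in $\cF$. For every realizable sample of at most $n$ examples there must be a sequence $\sigma$ of at most $k$ of its examples, and a tag $i\in T$, such that $\rho(\sigma,i)$ is consistent with the sample. The set $T$ may depend on $n$ and on $\cF$. Let $\kappa(n,d)$ be the least $k$ for which every class of VC dimension at most $d$ has such a scheme.

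Clearly $\kappa(n,d)\le n$. By \citet[Theorem~1.2]{Che26}, every class of VC dimension at most $d$ has a proper scheme, valid for all sample sizes, with $k+\log_2|T|\le2^{O(d)}$. Up to the constant in the exponent, the better of these two bounds is always right.

\begin{corollary}\label{cor:classical}
If $n\ge3$ and $C_1\log n\le d\le n$, then
\[
\kappa(n,d)\ge\frac{c\sqrt{dn}}{\log^{3/2}n}.
\]
Moreover, $\kappa(n,d)=\min\{2^d,n\}^{\Theta(1)}$ whenever $n$ and $d$ both exceed an absolute constant.
\end{corollary}

\begin{proof}
Let $b\ge1$ and $s\ge3$ satisfy $bs\le n$ and $C_1b\log s\le d$. Suppose that the class of Theorem~\ref{th:main} has a scheme retaining at most $K$ examples. Let $R|\sigma$ be the law of $\rho(\sigma,i)$ for a uniformly random tag $i$. For any $\cD\in\cP$, apply the scheme to the support of $\cD$. The reconstruction has risk zero, so $(R|\sigma)(\cG_\cD)\ge1/|T|$ for the retained sequence $\sigma$. This contradicts Theorem~\ref{th:main}(a) with $\varepsilon<1/|T|$. Hence $\kappa(n,d)>c_1b\sqrt s/\log s$.

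For the first claim, take $b$ as in \eqref{eq:b} and $s=\lfloor n/b\rfloor$. For the lower bound in the second, take $b=1$ and $s=\min\{n,\lfloor\exp(d/C_1)\rfloor\}$. The upper bound was given above.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
For proper learners, the counting bound \eqref{eq:vc} is not a form of the compression bound \eqref{eq:compression}. Once the VC dimension exceeds a constant multiple of $\log n$, the two can differ by a power of $n$, and for ERM this can cost the fast rate altogether.

The exact exponents remain open. When $d$ is a large enough constant multiple of $\log n$, we know only that $n^{1/2-o(1)}\le\kappa(n,d)\le n$. Better teams alone cannot close the gap. The set of all fresh slots opens every old slot, so $k$-sparsity requires more than $k$ fresh slots in every round that starts with at least $k$ old ones.

There is a similar gap in Corollary~\ref{cor:proper}. Running an ERM on the first $\lceil\sqrt{dn}\rceil$ examples makes the left side $O(\sqrt{d/n}\,\log n)$ in expectation, by the standard bound for consistent learners \citep{BEHW89}. Up to logarithms, the best rate that a proper learner can certify by compression thus lies between $(d/n)^{2/3}$ and $(d/n)^{1/2}$.

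\begin{thebibliography}{99}
\bibitem[Audibert(2004)]{Audibert04} J.-Y. Audibert. \emph{PAC-Bayesian Statistical Learning Theory}. PhD thesis, Universit\'e Paris VI, 2004.
\bibitem[Blumer et~al.(1989)]{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.
\bibitem[Bracha(1987)]{Bracha87} G. Bracha. An $O(\log n)$ expected rounds randomized Byzantine generals protocol. \emph{Journal of the ACM}, 34(4), 1987.
\bibitem[Cai et~al.(2026)]{Cai26} Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
\bibitem[Catoni(2007)]{Catoni07} O. Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.
\bibitem[Chernikov(2026)]{Che26} A. Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.
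\bibitem[Freund(1995)]{Freund95} Y. Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121(2), 1995.
\bibitem[Gr\"unwald et~al.(2021)]{GSZ21} P. Gr\"unwald, T. Steinke, and L. Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. In \emph{COLT}, 2021.
\bibitem[Haghifam et~al.(2021)]{HDMR21} M. Haghifam, G. K. Dziugaite, S. Moran, and D. M. Roy. Towards a unified information-theoretic framework for generalization. In \emph{NeurIPS}, 2021.
\bibitem[Hanneke and Shaeiri(2026)]{HS26} S. Hanneke and A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.
\bibitem[Hanneke and Wang(2026)]{HW26} S. Hanneke and J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.
\bibitem[Impagliazzo et~al.(1989)]{ILL89} R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. In \emph{STOC}, 1989.
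\bibitem[Laviolette and Marchand(2007)]{LavM07} F. Laviolette and M. Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. \emph{Journal of Machine Learning Research}, 8, 2007.
\bibitem[Littlestone and Warmuth(1986)]{LW86} N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem[Livni and Moran(2020)]{LM20} R. Livni and S. Moran. A limitation of the PAC-Bayes framework. In \emph{NeurIPS}, 2020.
\bibitem[Moran and Yehudayoff(2016)]{MY16} S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.
\bibitem[Sauer(1972)]{Sauer72} N. Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13, 1972.
\bibitem[Shelah(1972)]{Shelah72} S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific Journal of Mathematics}, 41, 1972.
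\bibitem[Steinke and Zakynthinou(2020)]{SZ20} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.
\end{thebibliography}

\appendix
\section{Glossary}\label{app:glossary}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$\comp(A;z)$ & Compression complexity, defined in \eqref{eq:comp}\\
$\kappa(n,d)$ & Number of examples that a proper scheme may have to retain\\
$(h^*,B_1,\dots,B_s)$ & Target and list of a sieve\\
$\gamma_\cH(J)$ & Best probability of guessing the target from the slots in $J$\\
$N_\cH(m)$ & Largest number of patterns on $m$ regions\\
$(r,g,d_0)$ & Threshold, number of slots and dimension of the sharing sieve\\
$\tau_t$ & Team of fresh slots assigned to the old slot $t$\\
$\Open(U)$ & Old slots with more than $r$ team members in $U$\\
$\cG_\cD$ & Hypotheses of risk less than $1/(2s)$\\
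\bottomrule
\end{tabular}
\end{center}

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:path} (the first sieve)}
Fix an integer $q\ge2$. For $u,v\in[q]^q$ and $i\in[q]$, put
\[
e_i(u,v)=\big(i,\ (v_1,\dots,v_i),\ (u_i,\dots,u_q)\big),
\]
and let $E$ be the set of all these triples. Draw $u,v\in[q]^q$ and $i^*\in[q]$ uniformly and independently. The target is $e_{i^*}(u,v)$, and the other cells are
\[
P_1=\{e_i(u,v):i<i^*\},\qquad P_2=\{e_i(u,v):i>i^*\},\qquad P_3=E\setminus\{e_i(u,v):i\in[q]\}.
\]
The cell $P_1$ is a function of $(i^*,u,v_1,\dots,v_{i^*-1})$, given which $v_{i^*}$ is uniform. The cell $P_2$ is a function of $(i^*,v,u_{i^*+1},\dots,u_q)$, given which $u_{i^*}$ is uniform. The cell $P_3$ is a function of $(u,v)$, given which $i^*$ is uniform. The target determines $v_{i^*}$, $u_{i^*}$ and $i^*$, so each single slot has guessing probability at most $1/q$.

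Now take $m$ regions, coming from outcomes $(u^j,v^j,i^j)$ for $j\in[m]$. The cell of the $j$th outcome that contains a triple $(i,v',u')$ is determined by three facts: whether $v'$ is a prefix of $v^j$, whether $u'$ is a suffix of $u^j$, and the sign of $i-i^j$. As $v'$ varies, any two of the sets $\{j:v'\text{ is a prefix of }v^j\}$ are nested or disjoint. There are thus at most $2m$ of them, counting the empty set. The same holds for suffixes. The vector of signs takes at most $2m+1$ values. Hence there are at most $4m^2(2m+1)$ patterns, which is less than $2^m$ for $m=15$. So the dimension is at most $14$ for every $q$. \qed

\subsection{Proof of Proposition~\ref{prop:colour} (the colouring)}
Choose the colours $c(e)$ independently and uniformly from $\cB$. Write $P_I=(P_i)_{i\in I}$. For $B\in\cB$ and $|I|\le r$, put
\[
X_{B,I}=\sum_{e\in E}\Prob[e^*=e\mid P_I]\,\mathbf 1\{c(e)=B\}.
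\]
For a fixed value of $P_I$, this has mean $1/|\cB|$ over the choice of $c$, and variance at most
\[
\sum_e\Prob[e^*=e\mid P_I]^2\le\max_e\Prob[e^*=e\mid P_I].
\]
The expectation of the right side over $P_I$ is $\gamma_\cE(I)\le\eta$. By the Cauchy--Schwarz inequality, the mean of $\big|X_{B,I}-1/|\cB|\big|$ over both $c$ and $P_I$ is at most $\sqrt\eta$. Summing over the at most $|\cB|2^g$ pairs $(B,I)$, we find a single colouring with
\[
\E\,\big|X_{B,I}-1/|\cB|\big|\le\zeta:=|\cB|\,2^g\sqrt\eta\qquad\text{for all such pairs.}
\]
Fix this colouring. Then $x_B=\Prob[c(e^*)=B]=\E X_{B,I}$ is within $\zeta$ of $1/|\cB|$, and so is positive for small $\eta$. The law of $P_I$ given $c(e^*)=B$ has density $X_{B,I}/x_B$ with respect to its unconditional law. The total variation distance between the two is
\[
\frac{\E|X_{B,I}-x_B|}{2x_B}\le\frac{\zeta}{1/|\cB|-\zeta},
\]
which is at most $\theta$ for small enough $\eta$. \qed

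\subsection{Proof of main technical Lemma~\ref{lem:round}}
Let $\cH$ be the sieve $(h^*,B_1,\dots,B_s)$ on the set $H$, and let $\cB_t$ be the finite set of possible values of $B_t$. Put $\theta=\delta/(s+1)$ and fix an integer $q\ge1/\delta$. Since $(r,g,d_0)$ is attainable, there is a sieve $\cE$ on a set $E$, with $g$ slots and dimension at most $d_0$, whose guessing probabilities are small enough for Proposition~\ref{prop:colour} to apply to every $\cB_t$. Let $c_t:E\to\cB_t$ be the resulting colourings.

\paragraph{Names, words and candidates}
A \emph{name} is a pair $(t,e)\in[s]\times E$. It stands for the set $c_t(e)\subseteq H$. Let
\[
\Lambda=\{\lambda\in E^s:(c_1(\lambda_1),\dots,c_s(\lambda_s))\text{ is a list of }\cH\}.
\]
For $s=0$, the set $\Lambda$ consists of the empty tuple. A \emph{word} is an element $w=(w_\lambda)_{\lambda\in\Lambda}$ of $[q]^\Lambda$. For two words put $\Diff(w,a)=\{\lambda:w_\lambda\ne a_\lambda\}$. The ground set of the new sieve is $H'=H\times[q]^\Lambda$.

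A name $(t,e)$ is a \emph{candidate} for $(h,w)\in H'$ relative to a word $a$ if
\[
w\ne a,\qquad h\in c_t(e),\qquad\text{and}\qquad\lambda_t=e\ \text{ for all }\lambda\in\Diff(w,a).
\]
For each $\lambda\in\Lambda$ the sets $c_t(\lambda_t)$ are disjoint. This has the following consequence, which in particular shows that a candidate is unique when it exists.
\begin{quote}
$(\ast)$ If $\lambda\in\Diff(w,a)$, the only possible candidate for $(h,w)$ relative to $a$ is the name $(t,\lambda_t)$ with $h\in c_t(\lambda_t)$. This name depends only on $h$ and $\lambda$.
\end{quote}

\paragraph{The new sieve}
Draw $(h^*,B_1,\dots,B_s)$ from $\cH$. Given this draw, and independently for each $t\in[s]$, draw $(e_t^*,P_{t,1},\dots,P_{t,g})$ from $\cE$ conditioned on $c_t(e^*_t)=B_t$. Finally, draw a uniform word $a$, independently of everything else. The new target is $(h^*,a)$. Every other point $(h,w)$ is placed in a slot as follows.
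\begin{enumerate}
\item If $w=a$, it goes to the old slot $t$ with $h\in B_t$.
\item If it has the candidate $(t,e_t^*)$ relative to $a$, it goes to the old slot $t$.
\item If it has a candidate $(t,e)$ with $e\ne e^*_t$, it goes to the fresh slot $\tau_t(i)$, where $e\in P_{t,i}$.
\item If $w\ne a$ and it has no candidate, it goes to the fresh slot $1$.
\end{enumerate}
Exactly one rule applies to each point, so this defines a sieve $\cH'$. By rules 1 and 2, the cell in the old slot $t$ is
\begin{equation}\label{eq:oldcell}
\{(h,w):h\in c_t(e^*_t),\text{ and }w_\lambda=a_\lambda\text{ whenever }\lambda_t\ne e_t^*\}.
\end{equation}
By rules 3 and 4, the cell in a fresh slot $u$ is a function of $a$ and of the sets $P_{t,i}$ with $\tau_t(i)=u$.

\paragraph{Proof of (a)}
The tuple $\lambda^*=(e_1^*,\dots,e_s^*)$ belongs to $\Lambda$. By \eqref{eq:oldcell}, the cells in all the old slots are determined by $\lambda^*$ and the letters $a_\lambda$ with $\lambda\ne\lambda^*$. Given these, $a_{\lambda^*}$ is uniform on $[q]$. Hence $\gamma_{\cH'}(J\sqcup\emptyset)\le1/q\le\delta$.

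For the second inequality, put $J^+=J\cup\Open(U)$. For $t\in J^+$, let $Y_t$ be the whole draw $(e_t^*,P_{t,1},\dots,P_{t,g})$. For $t\notin J^+$, let $Y_t=(P_{t,i})_{i\in\tau_t^{-1}(U)}$, which consists of at most $r$ cells. The cells in the slots $J\sqcup U$ are a function of $(a,Y_1,\dots,Y_s)$. A rule for guessing the new target from them therefore gives a rule for guessing $h^*$ from $(a,Y_1,\dots,Y_s)$ that succeeds at least as often. Extend this rule arbitrarily to inputs of probability zero.

Given the old list, the variables $a,Y_1,\dots,Y_s$ are independent, and the law of $Y_t$ depends only on $B_t$. For each $t\notin J^+$, replace $Y_t$ by the corresponding cells of an independent, unconditioned draw from $\cE$. By Proposition~\ref{prop:colour}, this changes the probability of success by at most $s\theta\le\delta$. After the replacement, the input of the rule can be generated from $(B_t)_{t\in J^+}$ and independent randomness. The probability of success is then at most $\gamma_\cH(J^+)$, which proves (a).

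\paragraph{Proof of (b)}
The count adapts that of \citet[Lemma~6]{HS26} to an arbitrary sharing sieve and to overlapping teams. Let $C_1,\dots,C_m$ be regions of $\cH'$. For each $i$, fix an outcome of the random experiment above, of positive probability, and a set of its cells whose union is $C_i$. Let $a^i$ be the word in this outcome. Complementing a region does not change the number of patterns, so we may assume that the cell in the fresh slot $1$ is not among the chosen cells. For $w\ne a^i$, rules 2--4 then give
\begin{equation}\label{eq:member}
(h,w)\in C_i\iff(h,w)\text{ has a candidate }(t,e)\text{ relative to }a^i,\text{ and }e\in D_{i,t}.
\end{equation}
Here $D_{i,t}$ is formed from the $i$th outcome. It is the union of those $P_{t,j}$ for which the fresh slot $\tau_t(j)$ is chosen, together with $\{e^*_t\}$ if the old slot $t$ is chosen. In particular, $D_{i,t}$ is a region of $\cE$.

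\medskip\noindent
\emph{A fixed word.} For each word $w$, the section $\{h:(h,w)\in C_i\}$ is a region of $\cH$. For $w=a^i$ this follows from rule~1. For $w\ne a^i$, pick $\lambda\in\Diff(w,a^i)$. By $(\ast)$ and \eqref{eq:member}, the section is the union of the sets $c_t(\lambda_t)$ over those $t$ for which $\lambda_t\in D_{i,t}$ and all members of $\Diff(w,a^i)$ have the same $t$th entry. These sets are cells of one list of $\cH$. It follows that the points with any one word $w$ realize at most $N_\cH(m)$ patterns.

\medskip\noindent
\emph{Crowded points.} Call $(h,w)$ \emph{crowded} if a single name $(t,e)$ is its candidate relative to $a^i$ for at least $m/24$ indices $i$. The set of all these indices is $G=\bar G\setminus\{i:a^i=w\}$, where
\[
\bar G=\{i:a^i_\lambda=w_\lambda\text{ whenever }\lambda_t\ne e\}.
\]
We claim that, for each $t$, there are at most $m^2$ possibilities for $\bar G$. Suppose that $\bar G$ contains indices $i,i'$ with $a^i\ne a^{i'}$. Every $\lambda\in\Diff(a^i,a^{i'})$ has $\lambda_t=e$, so the pair $(i,i')$ determines $e$. It then determines $\bar G$, because $w$ can be replaced by $a^i$ in the definition of $\bar G$. If there are no such indices, then $\bar G=\{i':a^{i'}=a^i\}$ for some $i$. This proves the claim.

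There are $s$ choices of $t$, and at most $m+1$ possibilities for the set $\{i:a^i=w\}$. By \eqref{eq:member}, the pattern of $(h,w)$ on $G$ is the restriction to $G$ of the pattern of $e$ on $D_{1,t},\dots,D_{m,t}$. The latter takes at most $\Phi_{d_0}(m)$ values. At most $23m/24$ indices lie outside $G$. So the number of patterns of crowded points is at most
\[
s\,m^2(m+1)\,\Phi_{d_0}(m)\,2^{23m/24}.
\]

\medskip\noindent
\emph{Uncrowded points.} Let $(h,w)$ be an uncrowded point with pattern $V\subseteq[m]$, and let $\lambda\in\Lambda$. For each $i\in V$ with $a^i_\lambda\ne w_\lambda$, the point has a candidate relative to $a^i$, by \eqref{eq:member}. By $(\ast)$, it is the same name for all these $i$. Hence
\begin{equation}\label{eq:few}
|\{i\in V:a_\lambda^i\ne w_\lambda\}|<m/24\qquad\text{for every }\lambda\in\Lambda.
\end{equation}

Suppose first that every uncrowded point has a pattern of size at most $m/3$. By Hoeffding's inequality, there are at most $2^m\exp(-m/18)$ such patterns.

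Otherwise, fix an uncrowded point $(h_0,w_0)$ whose pattern $V_0$ has size greater than $m/3$. The points with the word $w_0$ realize at most $N_\cH(m)$ patterns. Let $(h,w)$ be an uncrowded point with $w\ne w_0$ and pattern $V$, and pick $\lambda\in\Diff(w,w_0)$. Each $a^i$ differs at $\lambda$ from $w$ or from $w_0$. Applying \eqref{eq:few} to both points gives $|V\cap V_0|<m/12$. A uniformly random subset of $[m]$ meets $V_0$ in more than $m/6$ indices on average. By Hoeffding's inequality, at most $2^m\exp(-m/72)$ sets $V$ satisfy $|V\cap V_0|<m/12$.

In either case the uncrowded points realize at most $N_\cH(m)+2^m\exp(-m/72)$ patterns. Adding the bound for crowded points and dividing by $2^m$ proves (b). \qed

\end{document}
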